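# Balanced Kronecker blocks and the best conditioning of rectangular pencils

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well conditioned a rectangular pencil with given minimal indices can be. Let $L=\lambda B-A$ be a complex $m\times n$ pencil, $m<n$, with full row rank at every point of the Riemann sphere. Let $\epsilon_i$ be its minimal indices and $\delta$ its distance to the pencils that lose rank somewhere. We prove that $\|L\|_F^2\ge\delta^2\sum_i\epsilon_i(\epsilon_i+1)$. Up to unitary equivalence and a scalar factor, equality holds only for an explicit direct sum of diagonally balanced Kronecker blocks. This gives the exact maximum of $\delta/\|L\|_F$ for every size, and the maximum is at most $\sqrt{1/m-1/n}$. For $n=m+1$ we also prove that minimizing the norm over all equivalences of determinant one never decreases $\delta$, which is a sharp lower bound for a hyperdeterminant. Finally, we obtain a Schur-type inequality, with its equality cases, for pencils of any size and rank whose eigenvalues are simple.

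## 1. Introduction

Balancing a complex $m\times n$ pencil $L(\lambda)=\lambda B-A$ means replacing it by a strictly equivalent pencil $T_\ell LT_r$ of smaller Frobenius norm, where $\|L\|_F^2:=\|A\|_F^2+\|B\|_F^2$ and the determinants of $T_\ell$ and $T_r$ are fixed. In practice $T_\ell$ and $T_r$ are diagonal. The reason for expecting better conditioning comes from the unrestricted problem

$$\inf_{|\det T_\ell|=|\det T_r|=1}\|T_\ell LT_r\|_F. \tag{1.1}$$

Lemonnier and Van Dooren [16] showed that, for a regular pencil with distinct eigenvalues, (1.1) is solved by a *standardized normal pencil*. Such a pencil is unitarily equivalent to a diagonal one whose diagonal entries have equal norms, and all its eigenvalues are well conditioned.

Dopico, Quintana and Van Dooren [8] extended diagonal balancing to singular and rectangular pencils. At the end of their Section 5 they point out that the justification through (1.1) may lose its meaning for singular pencils, and they support their method by experiments. They also balance a $5\times6$ Kronecker block [8, Example 4.2]. The outcome is the case $k=5$ of the $k\times(k+1)$ pencil

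$$N_k(\lambda):=\begin{bmatrix}\sqrt k\,\lambda&-\sqrt1\\ &\sqrt{k-1}\,\lambda&-\sqrt2\\ &&\ddots&\ddots\\ &&&\sqrt1\,\lambda&-\sqrt k\end{bmatrix}. \tag{1.2}$$

There it only illustrates an algorithm. We ask whether $N_k$ is in fact the singular counterpart of a normal pencil: *is it the best conditioned pencil with its Kronecker structure?*

For $m<n$, a standard measure of robustness is the Frobenius distance $\delta(L)$ from $L$ to the pencils whose rank is less than $m$ at some $\lambda\in\mathbb C\cup\{\infty\}$. The associated condition number is $\kappa(L):=\|L\|_F/\delta(L)$. This distance is a homogeneous version of the distance to uncontrollability [9], and it was studied by Boutry, Elad, Golub and Milanfar [6]. Computable bounds for related distances were given by Boley [5], and singular value characterizations appear in [13]; see [18] for a recent survey. These works concern the distance for a given pencil. We have not found an earlier determination of its largest possible value.

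The closest extremal result that we know is the polynomial plank theorem of Glazyrin, Karasev and Polyanskii [11, Theorem 1.2], which builds on work of Ortega-Moreno. Applied to the hyperdeterminant, it gives a $k\times(k+1)$ pencil with $\kappa\le\sqrt{k(k+1)}$, but it does not exclude better ones. In the other direction, the immediate estimate is only $\kappa\ge\sqrt{2m}$.

We answer the question affirmatively. If $\delta(L)>0$ and $L$ has minimal indices $\epsilon_1,\dots,\epsilon_{n-m}$, then

$$\kappa(L)^2\ge\sum_i\epsilon_i(\epsilon_i+1),$$

and the only minimizer, up to unitary equivalence and a scalar, is $N_{\epsilon_1}\oplus\dots\oplus N_{\epsilon_{n-m}}$ (Theorem 3.5). Hence every pencil with $m<n$ satisfies

$$\delta(L)^2\le\frac{\|L\|_F^2}{m}-\frac{\|L\|_F^2}{n}. \tag{1.3}$$

For a balanced pencil, the right-hand side is the squared row norm minus the squared column norm. In [8, Example 4.2] it is $6-5=1$, and the bound is attained. When all minimal indices are equal, (1.1) produces the minimizer of $\kappa$. When $n=m+1$, it strictly increases $\delta$ unless $L$ is already optimal (Theorem 4.3).

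Several of our tools are borrowed. Lemma 2.2 is a special case of the Kempf–Ness theorem [12]. The trace of the identity in Lemma 3.1 is the Chern–Weil formula for the kernel bundle of $L$, and Lemma 3.2 is the corresponding case of an inequality of Atiyah and Bott [1]. Bounding a trace by an index is in the spirit of Berger and Shaw [2]. We give direct matrix proofs of these lemmas. Theorem 4.3 uses a positivity theorem of Berndtsson [4], which Berman [3] applied in a similar way to bound determinants.

Section 2 collects notation and the properties of $N_k$. Section 3 proves the main inequality, and Section 4 relates it to (1.1) and to diagonal scalings. Section 5 treats arbitrary pencils with simple eigenvalues. Examples and concluding remarks follow in Sections 6 and 7.

## 2. Preliminaries: controllable pencils and balanced Kronecker blocks

For a unit vector $z=(z_0,z_1)\in\mathbb C^2$, put

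$$L_z:=z_1B-z_0A,\qquad L_z^\perp:=\bar z_0B+\bar z_1A .$$

Thus $L_z^\perp$ is the value of the pencil at the unit vector $(-\bar z_1,\bar z_0)$. For every $z$,

$$L_zL_z^*+L_z^\perp L_z^{\perp*}=G:=AA^*+BB^*,\qquad L_z^*L_z+L_z^{\perp*}L_z^\perp=H:=A^*A+B^*B. \tag{2.1}$$

Until Section 5 we assume $1\le m<n$ and write $s:=n-m$. Then

$$\delta(L)=\min_z\sigma_m(L_z).$$

Indeed, every pencil $\Delta$ satisfies $\|\Delta_z\|_2\le\|\Delta\|_F$, and a perturbation $E$ of $L_z$ is realized by adding $\bar z_1E$ to $B$ and $-\bar z_0E$ to $A$.

We call $L$ *controllable* if $\delta(L)>0$. Let $K_k$ be the $k\times(k+1)$ Kronecker block, with $\lambda$ on the diagonal and $-1$ on the superdiagonal. By Kronecker's theorem (see [19]), $L$ is controllable exactly when it is strictly equivalent to $K_{\epsilon_1}\oplus\dots\oplus K_{\epsilon_s}$. The *minimal indices* $\epsilon_1\ge\dots\ge\epsilon_s\ge0$ are unique and add up to $m$. A block of index $0$ contributes a zero column. We write $N_\epsilon:=N_{\epsilon_1}\oplus\dots\oplus N_{\epsilon_s}$.

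**Lemma 2.1.** *For $k\ge1$, the pencil $N_k$ is diagonally equivalent to $K_k$ and has $G=(k+1)I$ and $H=kI$. For every unit $z$, the singular values of $(N_k)_z$ are $\sqrt1,\dots,\sqrt k$. Hence $\delta(N_\epsilon)=1$ and $\|N_\epsilon\|_F^2=\sum_i\epsilon_i(\epsilon_i+1)$.*

*Proof.* The bipartite graph of a bidiagonal matrix is a path, so diagonal scalings can give its nonzero coefficients any nonzero values. The formulas for $G$ and $H$ follow from (1.2).

On binary forms of degree $d$, use the inner product for which the monomials $u^{d-j}v^j/\sqrt{(d-j)!\,j!}$ are orthonormal. It is a multiple of the Bombieri–Weyl inner product, so it is invariant under unitary changes of $(u,v)$. In these bases, $(N_k)_z$ is the matrix of $z_1\partial_u-z_0\partial_v$ from degree $k$ to degree $k-1$. A unitary change of variables turns this operator into $\partial_u$, whose singular values are $\sqrt1,\dots,\sqrt k$. ∎

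**Lemma 2.2.** *Suppose that the matrices $G$ and $H$ of $L$ are positive multiples of the identity. Let $T_\ell,T_r$ be nonsingular and $\omega:=|\det T_\ell|^{1/m}|\det T_r|^{1/n}$. Then $\|T_\ell LT_r\|_F\ge\omega\|L\|_F$, and equality implies that $T_\ell LT_r$ is unitarily equivalent to $\omega L$. In particular, two strictly equivalent pencils of equal norm that both satisfy the hypothesis are unitarily equivalent.*

*Proof.* The hypothesis is invariant under unitary equivalence. By the singular value decomposition, we may therefore assume $T_\ell=\operatorname{diag}(d_i)$ and $T_r=\operatorname{diag}(e_j)$ with positive entries. The weights $w_{ij}:=(|a_{ij}|^2+|b_{ij}|^2)/\|L\|_F^2$ have row sums $1/m$ and column sums $1/n$. The arithmetic–geometric mean inequality gives

$$\sum_{i,j}w_{ij}d_i^2e_j^2\ge\prod_{i,j}(d_ie_j)^{2w_{ij}}=\omega^2 .$$

Equality forces $d_ie_j=\omega$ whenever $w_{ij}>0$, that is, $T_\ell LT_r=\omega L$. For the last claim, apply the inequality in both directions. This gives $\omega=1$ and equality. ∎

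## 3. The best conditioned pencils with prescribed minimal indices

Let $L$ be controllable. For each unit $z$, let the columns of $X\in\mathbb C^{n\times s}$ be an orthonormal basis of $\ker L_z$, and define

$$W:=L_zL_z^*,\qquad Y:=L_z^\perp X .$$

Let $\theta_1\ge\dots\ge\theta_s\ge0$ be the eigenvalues of $Y^*W^{-1}Y$. The quantities $W$, $YY^*$ and $\theta_i$ are continuous in $z$, and they depend neither on the choice of $X$ nor on the phase of $z$. We average such quantities over the Riemann sphere:

$$\langle f\rangle:=\frac1\pi\int_{\mathbb C}f(z(\lambda))\,\frac{d^2\lambda}{(1+|\lambda|^2)^2},\qquad z(\lambda):=\frac{(1,\lambda)}{\sqrt{1+|\lambda|^2}}.$$

Here $d^2\lambda$ is area measure, so $\langle1\rangle=1$. At $z=z(\lambda)$ we have $AX=\lambda BX$, and therefore

$$Y=\sqrt{1+|\lambda|^2}\,BX,\qquad W=\frac{L(\lambda)L(\lambda)^*}{1+|\lambda|^2}. \tag{3.1}$$

### 3.1. An averaging identity and a trace inequality

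**Lemma 3.1.** *Every controllable pencil satisfies $\langle YY^*W^{-1}\rangle=I_m$.*

*Proof.* Write $L=L(\lambda)$ and $F:=BL^*(LL^*)^{-1}$. Since $\partial L/\partial\bar\lambda=0$ and $\partial L^*/\partial\bar\lambda=B^*$,

$$\frac{\partial F}{\partial\bar\lambda}=B\big(I-L^*(LL^*)^{-1}L\big)B^*(LL^*)^{-1}=BXX^*B^*(LL^*)^{-1}=\frac{YY^*W^{-1}}{(1+|\lambda|^2)^2}.$$

The matrix $B$ has full row rank, so $F=\lambda^{-1}I+O(|\lambda|^{-2})$ as $\lambda\to\infty$. Green's formula gives

$$\langle YY^*W^{-1}\rangle=\lim_{\rho\to\infty}\frac1{2\pi i}\oint_{|\lambda|=\rho}F\,d\lambda=I.\qquad∎$$

**Lemma 3.2.** *For a controllable pencil, $\langle\theta_1+\dots+\theta_j\rangle\ge\epsilon_1+\dots+\epsilon_j$ for $j=1,\dots,s$, with equality for $j=s$.*

*Proof.* The case $j=s$ is the trace of Lemma 3.1. Let $j<s$ and $m':=\epsilon_{j+1}+\dots+\epsilon_s$. It suffices to show that $\langle\theta_{j+1}+\dots+\theta_s\rangle\le m'$.

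The last $s-j$ Kronecker blocks give subspaces $\mathcal V\subset\mathbb C^n$ and $\mathcal U\subset\mathbb C^m$, of dimensions $m'+s-j$ and $m'$, such that $L_z\mathcal V=\mathcal U$ for all $z$. Let $L':\mathcal V\to\mathcal U$ be the restricted pencil, written in orthonormal bases.

The $\theta_i$ are the eigenvalues of the following Hermitian form on $\ker L_z$:

$$q(x)=(L_z^\perp x)^*W^{-1}(L_z^\perp x)=\min\{\|u\|_2^2: L_zu=L_z^\perp x\}.$$

For the corresponding form $q'$ of $L'$, the minimum is restricted to $u\in\mathcal V$. Hence $q\le q'$ on $\ker L'_z$, which has dimension $s-j$. Ky Fan's minimum principle gives $\theta_{j+1}+\dots+\theta_s\le\operatorname{tr}q'$. Finally, $\langle\operatorname{tr}q'\rangle=m'$. This is Lemma 3.1 for $L'$ if $m'>0$, and $q'=0$ if $m'=0$. ∎

The next result links the distance $\delta$, the size of the coefficients and the minimal indices.

**Proposition 3.3.** *If $\delta(L)\ge1$, then $G-I$ is positive definite and*

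$$\operatorname{tr}\,(G-I)^{-1/2}\le\sum_{i=1}^s\sqrt{\epsilon_i}. \tag{3.2}$$

*Equality implies $WY=Y$ for all $z$.*

*Proof.* Both $W\succeq I$ and $L_z^\perp L_z^{\perp*}\succeq I$, so (2.1) gives $G\succeq2I$ and

$$YY^*\preceq L_z^\perp L_z^{\perp*}=G-W\preceq G-I .$$

Thus the constant matrix $D:=(G-I)^{-1/2}$ satisfies $\|DY\|_2\le1$ for every $z$. Let $\|\cdot\|_*$ denote the sum of the singular values. Then

$$\operatorname{Re}\operatorname{tr}(DYY^*W^{-1})\le\|W^{-1}Y\|_*\le\|W^{-1/2}Y\|_*=\sum_i\sqrt{\theta_i}. \tag{3.3}$$

By Lemma 3.1, the left-hand side has average $\operatorname{tr}D$. By Jensen's inequality, the average of the right-hand side is at most $\sum_i\langle\theta_i\rangle^{1/2}$. Lemma 3.2 says that $(\langle\theta_i\rangle)_i$ majorizes $(\epsilon_i)_i$. Since the square root is concave, $\sum_i\langle\theta_i\rangle^{1/2}\le\sum_i\sqrt{\epsilon_i}$. This proves (3.2).

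If equality holds, then by continuity the second inequality in (3.3) is an equality for all $z$. Since $\sigma_i(W^{-1}Y)\le\sigma_i(W^{-1/2}Y)$ for each $i$, all these singular values agree. Hence $\operatorname{tr}Y^*(W^{-1}-W^{-2})Y=0$. As $W^{-1}-W^{-2}\succeq0$, it follows that $WY=Y$. ∎

The equality condition determines the pencil.

**Lemma 3.4.** *If $L$ is controllable and $WY=Y$ for all $z$, then $L$ is unitarily equivalent to $N_\epsilon$.*

*Proof.* Let $x=x(\lambda)$ be a polynomial vector with $L(\lambda)x=0$. Put $p:=Bx$, so that $Ax=\lambda p$. By (3.1), the hypothesis gives

$$L(\lambda)(\bar\lambda B^*-A^*)p=(1+\lambda\bar\lambda)p\qquad(\lambda\in\mathbb C).$$

This is an identity between polynomials in $\lambda$ and $\bar\lambda$. Comparing powers of $\bar\lambda$ yields

$$L(\lambda)B^*p=\lambda p,\qquad L(\lambda)A^*p=-p. \tag{3.4}$$

Since $Hx=\lambda A^*p+B^*p$, we get $L(\lambda)Hx=0$. The second identity in (3.4) reads $AA^*p=\lambda BA^*p+p$. Therefore

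$$GBx=B(H+I)x,\qquad GAx=\lambda B(H+I)x=A(H+I)x .$$

By the Kronecker form, the values of the polynomial null vectors span $\mathbb C^n$. Hence $GB=B(H+I)$ and $GA=A(H+I)$.

So $A$ and $B$ map the eigenspace of $H$ for the eigenvalue $h$ into $\ker(G-(h+1)I)$. Since $L_z$ is onto, $L$ is unitarily equivalent to a direct sum of pencils $L^{(h)}$, each onto for every $z$, with $H=hI$ and $G=(h+1)I$. The summand $L^{(0)}$, if present, consists of zero columns.

For $h>0$, the summand $L^{(h)}$ is controllable and inherits the hypothesis. By (2.1), it satisfies $Y^*W^{-1}Y=Y^*Y=X^*HX=hI$. By Lemma 3.2, its largest minimal index is at most $h$ and the mean of its minimal indices is $h$. They therefore all equal $h$. Thus $L^{(h)}$ is strictly equivalent to a direct sum of copies of $N_h$, which has the same $G$ and $H$. By Lemma 2.2, the two are unitarily equivalent. ∎

### 3.2. The sharp bound and its consequences

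**Theorem 3.5.** *Let $L=\lambda B-A$ be controllable with minimal indices $\epsilon$, and write $N_\epsilon=\lambda B_\epsilon-A_\epsilon$. For every unitarily invariant norm,*

$$\big\|[A\ \ B]\big\|\ge\delta(L)\,\big\|[A_\epsilon\ \ B_\epsilon]\big\| .$$

*In particular,*

$$\|L\|_F^2\ge\delta(L)^2\sum_{i=1}^s\epsilon_i(\epsilon_i+1), \tag{3.5}$$

*with equality in (3.5) if and only if $L$ is unitarily equivalent to $\delta(L)N_\epsilon$.*

*Proof.* Normalize $\delta(L)=1$. Let $a_1\le\dots\le a_m$ be the eigenvalues of $(G-I)^{-1/2}$, and let $b_1\le\dots\le b_m$ be the corresponding numbers for $N_\epsilon$. The second list consists of $\epsilon_j^{-1/2}$ repeated $\epsilon_j$ times, for each nonzero $\epsilon_j$. We claim that

$$S_p:=\sum_{i\le p}(b_i-a_i)\ge0,\qquad p=0,\dots,m. \tag{3.6}$$

First let $p=m_j:=\epsilon_1+\dots+\epsilon_j$. Choose $T_\ell,T_r$ with $T_\ell LT_r=N_\epsilon$. Let the rows of $Q^*$ be an orthonormal basis of the span of the first $m_j$ rows of $T_\ell$. Then $\delta(Q^*L)\ge1$, and $Q^*L$ has minimal indices $\epsilon_1,\dots,\epsilon_j,0,\dots,0$. Cauchy interlacing and Proposition 3.3 give

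$$\sum_{i\le m_j}a_i\le\operatorname{tr}\,(Q^*GQ-I)^{-1/2}\le\sum_{i\le j}\sqrt{\epsilon_i}=\sum_{i\le m_j}b_i .$$

Put $m_0:=0$. For $m_{j-1}<i\le m_j$, the $b_i$ are constant and the $a_i$ are nondecreasing. Hence $S_p$ is concave in $p$ between $m_{j-1}$ and $m_j$, and (3.6) follows.

Let $f$ be convex, decreasing and differentiable on $(0,\infty)$. The numbers $w_i:=-f'(b_i)$ are nonnegative and nonincreasing, so

$$\sum_{i\le p}\big(f(a_i)-f(b_i)\big)\ge\sum_{i\le p}w_i(b_i-a_i)=\sum_{i<p}(w_i-w_{i+1})S_i+w_pS_p\ge0. \tag{3.7}$$

For $f(t)=\sqrt{1+t^{-2}}$, the numbers $f(a_i)$ and $f(b_i)$ are the singular values of $[A\ B]$ and $[A_\epsilon\ B_\epsilon]$ in decreasing order. Ky Fan's dominance theorem gives the first assertion, and hence (3.5).

Suppose that equality holds in (3.5). Apply (3.7) with $p=m$ and the strictly convex function $f(t)=1+t^{-2}$. Its left-hand side is zero, so $a_i=b_i$ for all $i$. Then (3.2) is an equality, and Lemma 3.4 applies. The converse is Lemma 2.1. ∎

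Minimizing over the indices solves the problem for each size.

**Corollary 3.6.** *Let $1\le m<n$ and write $m=q(n-m)+t$ with $0\le t<n-m$. Over all nonzero complex $m\times n$ pencils,*

$$\max\frac{\delta(L)}{\|L\|_F}=\frac1{\sqrt{(q+1)(m+t)}}\le\sqrt{\frac1m-\frac1n}.$$

*Up to unitary equivalence and a scalar, the only maximizer is the direct sum of $t$ copies of $N_{q+1}$ and $n-m-t$ copies of $N_q$.*

*Proof.* Among nonnegative integers with $\epsilon_1+\dots+\epsilon_s=m$, the sum $\sum_i\epsilon_i(\epsilon_i+1)$ is smallest exactly when the $\epsilon_i$ differ by at most one. Its value is then $(q+1)(m+t)$, which is at least $m^2/s+m=mn/s$ by the Cauchy–Schwarz inequality. Now apply Theorem 3.5. ∎

This proves (1.3). There is also a bound in terms of the pointwise spectral norm. Since $\theta_1\le\|L_z^\perp\|_2^2/\delta(L)^2$, Lemma 3.2 shows that every controllable pencil satisfies

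$$\max_z\|L_z\|_2\ge\delta(L)\sqrt{\epsilon_1}, \tag{3.8}$$

with equality for $N_\epsilon$.

Inequality (3.8) settles an extremal problem outside the theory of pencils. The *geometric measure of entanglement* $E(\mathcal S)$ of a subspace $\mathcal S\subset\mathbb C^2\otimes\mathbb C^m$ is the smallest squared distance from a unit product vector to $\mathcal S$. Demianowicz and Augusiak [7] computed it for a particular family of subspaces of dimension $m-1$. The best value in each dimension is as follows.

**Corollary 3.7.** *For $1\le p<m$, the maximum of $E(\mathcal S)$ over subspaces of dimension $p$ is $1/\lceil m/(m-p)\rceil$.*

*Proof.* Let the columns of $\left[\begin{smallmatrix}-A\\ B\end{smallmatrix}\right]$ be an orthonormal basis of $\mathcal S^\perp$. This defines an $m\times(2m-p)$ pencil with $H=I$, and every such pencil arises in this way. The distance from $\bar z\otimes u$ to $\mathcal S$ is $\|u^*L_z\|_2$, so $E(\mathcal S)=\delta(L)^2$.

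If $\delta(L)>0$, then $\epsilon_1\ge\lceil m/(m-p)\rceil$, and (3.8) gives $\delta(L)^2\le1/\epsilon_1$. The bound is attained by $\bigoplus_i\epsilon_i^{-1/2}N_{\epsilon_i}$, where the $m-p$ indices differ by at most one. ∎

## 4. Norm minimization and diagonal scalings

We now return to (1.1). Suppose that $L$ is controllable and that all its minimal indices equal $k$. This is the generic situation when $n-m$ divides $m$, and it holds for every controllable pencil when $n=m+1$. Write

$$L=S_\ell N_\epsilon S_r,\qquad\omega(L):=|\det S_\ell|^{1/m}|\det S_r|^{1/n}. \tag{4.1}$$

**Theorem 4.1.** *Let $L$ be controllable with equal minimal indices. Then the infimum (1.1) is attained, and every minimizing pencil $\widetilde L$ is unitarily equivalent to $\omega(L)N_\epsilon$. Thus $\delta(\widetilde L)=\omega(L)$, and $\widetilde L$ has the smallest $\kappa$ among all $m\times n$ pencils.*

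*Proof.* The pencil $\omega(L)N_\epsilon$ is obtained from $L$ by transformations admissible in (1.1). Since the indices are equal, $N_\epsilon$ satisfies the hypothesis of Lemma 2.2. That lemma shows that $\omega(L)N_\epsilon$ is a minimizer and is unique up to unitary equivalence. The rest follows from Lemma 2.1 and Corollary 3.6. ∎

In particular, $\omega(L)$ does not depend on the factorization (4.1).

Theorem 4.1 concerns the ratio $\|L\|_F/\delta(L)$. For $n=m+1$, the numerator and the denominator improve separately. To prove this we use the vectors

$$\xi_j(\lambda):=\Big(\tbinom ji^{1/2}\lambda^i\Big)_{i=0}^{j}\in\mathbb C^{j+1},$$

and the following auxiliary result.

**Lemma 4.2.** *Let $Z$ be a Hermitian matrix of order $k+1$ with trace zero, and define*

$$\Gamma(Z):=\frac k\pi\int_{\mathbb C}\frac{\xi_{k-1}\xi_{k-1}^*}{(1+|\lambda|^2)\,\|e^Z\xi_k\|_2^2}\,d^2\lambda .$$

*Then $\det\Gamma(Z)\le1$.*

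The proof is given in Appendix A.

**Theorem 4.3.** *Let $L$ be a controllable $k\times(k+1)$ pencil, and let $\widetilde L$ be a minimizing pencil for (1.1). Then $\delta(\widetilde L)\ge\delta(L)$. Equality holds if and only if $L$ is unitarily equivalent to a multiple of $N_k$.*

*Proof.* Normalize $\delta(L)=1$. We must show that $\omega(L)\ge1$. Here $Y$ is a single column $y$. We bound the determinant of $R:=\langle yy^*\rangle$ from both sides.

Put $v:=W^{-1}y$. Lemma 3.1 reads $\langle yv^*\rangle=I$. In particular, no nonzero constant vector is orthogonal to all the $y$, so $R$ is positive definite. Expanding the square gives

$$0\le\big\langle\|v-R^{-1}y\|_2^2\big\rangle=\big\langle\|v\|_2^2\big\rangle-\operatorname{tr}R^{-1}.$$

Therefore

$$k(\det R)^{-1/k}\le\operatorname{tr}R^{-1}\le\langle y^*W^{-2}y\rangle\le\langle y^*W^{-1}y\rangle=k, \tag{4.2}$$

and $\det R\ge1$.

Next write $N_k=\lambda B_k-A_k$. From (1.2), $N_k(\lambda)\xi_k=0$ and $B_k\xi_k=\sqrt k\,\xi_{k-1}$. Thus $S_r^{-1}\xi_k$ spans $\ker L(\lambda)$, and (3.1) gives

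$$yy^*=k(1+|\lambda|^2)\,\frac{S_\ell\,\xi_{k-1}\xi_{k-1}^*S_\ell^*}{\|S_r^{-1}\xi_k\|_2^2}.$$

Write $S_r^{-*}S_r^{-1}=|\det S_r|^{-2/(k+1)}e^{2Z}$, with $Z$ Hermitian of trace zero. Then $R=|\det S_r|^{2/(k+1)}S_\ell\Gamma(Z)S_\ell^*$. By Lemma 4.2,

$$1\le\det R=\omega(L)^{2k}\det\Gamma(Z)\le\omega(L)^{2k}.$$

If $\omega(L)=1$, then all the inequalities in (4.2) are equalities. The last one forces $Wy=y$ for all $z$, and Lemma 3.4 applies. The converse is immediate. ∎

**Remark 4.4.** The uncontrollable $k\times(k+1)$ pencils are the zeros of the hyperdeterminant $\operatorname{Det}$ of format $2\times k\times(k+1)$ [10, Chapter 14]. This polynomial has degree $k(k+1)$ and satisfies $\operatorname{Det}(S_\ell LS_r)=(\det S_\ell)^{k+1}(\det S_r)^k\operatorname{Det}L$. Normalize it by $\operatorname{Det}N_k=1$. Theorems 4.1 and 4.3 then say that every $k\times(k+1)$ pencil satisfies

$$\delta(L)\le|\operatorname{Det}L|^{1/(k(k+1))}\le\frac{\|L\|_F}{\sqrt{k(k+1)}},$$

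with equality throughout for $N_k$. This is the analogue of $\sigma_{\min}(C)\le|\det C|^{1/n}\le\|C\|_F/\sqrt n$ for an $n\times n$ matrix $C$. It also shows that these hyperdeterminants are equality cases of [11, Theorem 1.2].

For bidiagonal pencils, diagonal scalings already reach the optimum of Theorem 3.5. The method of [8] alternately rescales the rows and columns of $M:=(|a_{ij}|^2+|b_{ij}|^2)_{ij}$ towards prescribed positive sums. At most one positive diagonal scaling of $M$ has these sums, and if it exists the iteration converges to it. These facts are due to Rothblum and Schneider [14] and Krupp [15]; see [8, Theorems 2.2 and 2.3].

**Corollary 4.5.** *Let $\epsilon_s\ge1$, and let $L$ arise from $K_{\epsilon_1}\oplus\dots\oplus K_{\epsilon_s}$ by replacing its nonzero coefficients with arbitrary nonzero numbers. Prescribe row sums $\epsilon_j+1$ and column sums $\epsilon_j$ on the $j$th block. Then the iteration converges, and the scaled pencil has the smallest $\kappa$ among all pencils strictly equivalent to $L$.*

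*Proof.* As in Lemma 2.1, positive diagonal scalings turn $L$ into $UN_\epsilon V$, with $U,V$ diagonal and unitary. The matrix $M$ of this pencil has the prescribed sums, so it is the limit of the iteration. The scaled matrix determines the scaled pencil, and Theorem 3.5 applies. ∎

For equal indices, these sums are proportional to the uniform ones in [8, Section 4]. For unequal indices, they must depend on the block.

## 5. A Schur inequality for arbitrary pencils with simple eigenvalues

Now let $L$ have any size and rank. Let $\epsilon_i$ and $\eta_j$ be its right and left minimal indices, and suppose that its $\nu\ge0$ eigenvalues, finite or infinite, are simple. There are unitary matrices $U,V$ such that [19]

$$U^*LV=\begin{bmatrix}L_R&*&*\\0&L_0&*\\0&0&L_L\end{bmatrix}. \tag{5.1}$$

Here $L_R$ carries the right Kronecker blocks, $L_L$ carries the left ones, and $L_0$ is regular, upper triangular and of order $\nu$.

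The block $L_R$ represents the restriction of $L$ to the span $\mathcal V$ of the values of its polynomial null vectors, as a map into $A\mathcal V+B\mathcal V$. It is therefore unique up to unitary equivalence, and by transposition so is $L_L$. Put

$$\delta_R:=\delta(L_R),\qquad\delta_L:=\delta(L_L^T).$$

We omit either quantity when there is no positive minimal index on that side.

If the unit vector $z$ represents the $i$th eigenvalue, put

$$\gamma_i:=\max\{|u^*L_z^\perp x|:\ L_zx=0,\ u^*L_z=0,\ \|x\|_2=\|u\|_2=1\}.$$

The Kronecker form shows that $\gamma_i>0$. For a regular pencil, $1/\gamma_i$ is the usual absolute condition number of the eigenvalue in the chordal metric. For a singular square pencil, $\gamma_i$ is the chordal version of the parameter that governs the weak condition numbers of Lotz and Noferini [17].

**Theorem 5.1.** *If all eigenvalues of $L$ are simple, then*

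$$\|L\|_F^2\ge\delta_R^2\sum_i\epsilon_i(\epsilon_i+1)+\sum_{i=1}^\nu\gamma_i^2+\delta_L^2\sum_j\eta_j(\eta_j+1).$$

*Equality holds if and only if $L$ is unitarily equivalent to $aN_\epsilon\oplus\Lambda\oplus bN_\eta^T$, with $a,b>0$ and $\Lambda$ a regular diagonal pencil.*

*Proof.* Assume that $L$ has the form (5.1). Let $t_i$ be the $i$th diagonal entry of $L_0$, a scalar pencil that vanishes at $z$. At this point $L_L$ has full column rank, $L_R$ has full row rank, and the other diagonal entries of $L_0$ are nonzero. Hence a right null vector $x$ vanishes after the column of $t_i$, and a left null vector $u$ vanishes before the row of $t_i$.

Only the entry $t_i$ then contributes to $u^*L_z^\perp x$, so $\gamma_i\le\|t_i\|_F$. The inequality follows from

$$\|L\|_F^2\ge\|L_R\|_F^2+\sum_i\|t_i\|_F^2+\|L_L\|_F^2$$

and from Theorem 3.5 applied to $L_R$ and $L_L^T$.

Equality forces all the discarded entries to vanish, and Theorem 3.5 identifies $L_R$ and $L_L$. Conversely, the stated direct sum has $\delta_R=a$ and $\delta_L=b$, and coordinate vectors give $\gamma_i=\|t_i\|_F$. ∎

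The following consequence is immediate.

**Corollary 5.2.** *Over the strict equivalence class of a nonzero pencil with simple eigenvalues,*

$$\min\frac{\|L\|_F^2}{\min\{\delta_R,\gamma_1,\dots,\gamma_\nu,\delta_L\}^2}=\sum_i\epsilon_i(\epsilon_i+1)+\nu+\sum_j\eta_j(\eta_j+1).$$

*Up to unitary equivalence and a scalar, the minimum is attained only by*

$$N_\epsilon\oplus(\lambda\Lambda_B-\Lambda_A)\oplus N_\eta^T,\qquad\Lambda_A,\Lambda_B\text{ diagonal},\quad|\Lambda_A|^2+|\Lambda_B|^2=I_\nu. \tag{5.2}$$

For regular pencils, (5.2) is the standardized normal pencil of [16]. It thus extends that notion to singular pencils.

## 6. Examples

The first example measures the gain from balancing. The other two show the limits of the results in Section 4.

**Example 6.1.** For $K_k$, the matrix $W$ is tridiagonal, with unit diagonal and off-diagonal entries of modulus $|z_0z_1|\le1/2$. Hence $\delta(K_k)^2=1-\cos\frac\pi{k+1}$, and

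$$\kappa(K_k)=\frac{\sqrt k}{\sin\frac\pi{2k+2}}\sim\frac2\pi k^{3/2},\qquad\kappa(N_k)=\sqrt{k(k+1)}.$$

The canonical block is therefore worse than optimal by a factor of order $\sqrt k$.

For $k=5$, the scalings in [8, Example 4.2] have $\det D_\ell^2=96$ and $\det D_r^2=25/4$. Thus $\omega(K_5)^2=96^{-1/5}(25/4)^{-1/6}$. Balancing with determinant one has the following effect, and no $5\times6$ pencil has a smaller $\kappa$.

| Pencil | Frobenius norm | $\delta$ | $\kappa$ |
|---|---|---|---|
| $K_5$ | 3.162 | 0.366 | 8.64 |
| $\omega(K_5)N_5$ | 2.979 | 0.544 | 5.48 |

**Example 6.2.** Theorem 4.3 does not extend to $n=m+2$. For $t>0$, let

$$L=\begin{bmatrix}\sqrt2\,\lambda&-1&0&t\\0&\lambda&-\sqrt2&0\end{bmatrix}.$$

Its first three columns form $N_2$, so $\delta(L)\ge1$. The $4\times4$ matrix $\left[\begin{smallmatrix}A\\B\end{smallmatrix}\right]$ has determinant of modulus $2t$. Hence there is no constant null vector, the minimal indices are $(1,1)$, and (4.1) gives $\omega(L)^4=2t$. The solution of (1.1) has optimal $\kappa$, but its absolute distance $(2t)^{1/4}$ tends to zero with $t$.

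**Example 6.3.** The pencil $[\lambda-1\quad\lambda-e^{it}]$ has $M=[2\ \ 2]$, so it is diagonally balanced. Its $\kappa$ nevertheless tends to infinity as $t\to0$. Some structural hypothesis, such as the one in Corollary 4.5, is needed for diagonal scalings to be optimal.

## 7. Concluding remarks

Balanced Kronecker blocks are the singular counterpart of normal pencils in a precise sense. Their direct sums $N_\epsilon$ are the unique best conditioned controllable pencils with given minimal indices, up to unitary equivalence and a scalar. When the indices are equal, norm minimization finds them, and when $n=m+1$ it also never decreases the absolute distance to a loss of rank.

Two questions remain open here. Corollary 5.2 measures the three parts of (5.1) separately, so it does not bound the sensitivity of the deflation that separates them. We also do not know the sharp analogue of Theorem 3.5 for matrix polynomials of higher degree.

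## Appendix A: Proof of Lemma 4.2

We use the following special case of [4, Theorem 1.2].

**Theorem A.1 (Berndtsson).** *Let $\varphi(\tau,\lambda)$ be smooth and plurisubharmonic on $\mathbb C^2$. Suppose that $\varphi(\tau,1/\mu)+(k+1)\log|\mu|^2$ extends smoothly to $\mu=0$. Then the function*

$$\tau\longmapsto-\log\det\Big(\int_{\mathbb C}\lambda^i\bar\lambda^je^{-\varphi(\tau,\lambda)}\,d^2\lambda\Big)_{i,j=0}^{k-1}$$

*is subharmonic.*

To obtain this from [4], take the fibration $\mathbb C\times\mathbb P^1\to\mathbb C$ and the line bundle $\mathcal O(k+1)$ with the semipositive metric $e^{-\varphi}$. The forms $\lambda^i\,d\lambda$, $0\le i<k$, are a holomorphic frame of the direct image bundle, and the matrix above is their Gram matrix. The cited theorem says that this bundle is Nakano semipositive. Taking the trace of its curvature gives the statement.

*Proof of Lemma 4.2.* The function

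$$\varphi(\tau,\lambda):=\log\|e^{\tau Z}\xi_k(\lambda)\|_2^2+\log(1+|\lambda|^2)$$

is a sum of logarithms of squared norms of nonvanishing holomorphic vectors. It is therefore smooth and plurisubharmonic. The condition at $\mu=0$ holds because $\mu^k\xi_k(1/\mu)$ is a nonvanishing polynomial vector. Since $Z$ is Hermitian, $\varphi$ depends on $\tau$ only through $t=\operatorname{Re}\tau$.

The matrix $\Gamma(tZ)$ differs from the Gram matrix in Theorem A.1 by a constant diagonal congruence. Hence $g(t):=\log\det\Gamma(tZ)$ is concave on $\mathbb R$.

We have $\|\xi_j\|_2^2=(1+|\lambda|^2)^j$. Polar coordinates and the beta integral give

$$\frac1\pi\int_{\mathbb C}\frac{\xi_j\xi_j^*}{(1+|\lambda|^2)^{j+2}}\,d^2\lambda=\frac{I_{j+1}}{j+1}.$$

With $j=k-1$ this shows that $\Gamma(0)=I$, so $g(0)=0$. With $j=k$ it gives

$$g'(0)=\frac{d}{dt}\operatorname{tr}\Gamma(tZ)\Big|_{t=0}=-\frac{2k}\pi\int_{\mathbb C}\frac{\xi_k^*Z\xi_k}{(1+|\lambda|^2)^{k+2}}\,d^2\lambda=-\frac{2k}{k+1}\operatorname{tr}Z=0 .$$

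By concavity, $g(1)\le0$. ∎
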